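# One Counting Argument for the Finite-Class Bounds of Credal Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credal learning theory, due to Caprio, Sultana, Elia and Cuzzolin, bounds the risk of empirical risk minimization through the extreme elements of a convex set of distributions. Its main bounds for finite hypotheses spaces, with and without realizability, were obtained by two different arguments. We derive both from one expansion of a trinomial, without Hoeffding's inequality, moment generating functions or uniform convergence. The realizable bound is recovered with its exact constant, and the other with an explicit deterministic one. We also show that the theory's third bound, for infinite spaces, is false as stated, and we correct it.

## 1 Introduction

A learner observes pairs $z_i=(x_i,y_i)\in\mathcal X\times\mathcal Y$, $i=1,\dots,n$, drawn independently from a distribution $P$, and selects a hypothesis from a class $\mathcal H$. Throughout, $l((x,y),h)\doteq\mathbb I[y\ne h(x)]$ is the zero-one loss. The expected and empirical risks are
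$$L_P(h)\doteq\mathbb E_P\,l(\cdot,h),\qquad \hat L(h)\doteq\frac1n\sum_{i=1}^n l(z_i,h).$$
We write $h^\star$ for a minimizer of $L_P$, and $\hat h$ for an empirical risk minimizer (ERM), with any measurable rule for ties.

Caprio et al. [1] suppose that $P$ lies in a known *credal set* $\mathcal P$, a closed convex set of distributions. They state three bounds on the risk of $\hat h$ in terms of the extreme elements $\mathrm{ex}\,\mathcal P$. Their Theorem 4.1 treats finite $\mathcal H$ under *realizability*, meaning $L_P(h^\star)=0$. Their Theorem 4.5 drops realizability, and their Theorem 4.9 drops finiteness as well.

**Contributions.** (1) We prove the two finite-class theorems by a single elementary argument. For each sample point, we record whether it favors a given $h$, favors $h^\star$, or favors neither. Summing over the resulting words bounds $\mathbb P[\hat h=h]$, and both the $1/n$ rate and the $1/\sqrt n$ rate can be read off that bound. The same estimate extends the first theorem to unrealizable problems with no change in its constant. (2) We give a counterexample to the third theorem, and a corrected statement.

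**Paper outline.** Section 2 reviews earlier proofs. Section 3 sets up the quantities and the two lemmas we need, Section 4 states the bounds, and Section 5 concludes. Proofs are in Appendix A. Appendix B justifies two choices made in formulating the theorems.

## 2 Related Work

The finite-class proofs in [1] follow the two textbook routes, as presented by Liang [2] and more recently by Zhao [3, Section 7.2]. The realizable case uses the Occam count of Blumer et al. [4]. The general case reduces excess risk to uniform deviations and applies Hoeffding's inequality [5], which in turn rests on Markov's inequality, a bound on a moment generating function and an optimization. Each proof in [1] then invokes Bauer's maximum principle [6]. Cuzzolin [7] discusses other credal notions of realizability. Venkatesh et al. [8] take the bounds of [1] as given and study the diameter of $\mathcal P$.

Comparing $h$ directly with $h^\star$ is a standard idea. Hoeffding's inequality applied to the loss difference avoids uniform deviations, but misses the realizable rate. Bernstein's inequality gives both rates, but loses the realizable constant; see the survey [9]. Closest to our viewpoint, Hendel and Feder [10] count sample points in the regions where one hypothesis beats another, and obtain asymptotic error exponents by the method of types. Counting hypotheses according to their risk appears in Haussler et al. [11], and Langford and McAllester [12] develop a version computable from the sample.

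Our two lemmas are classical in substance. Lemma 3.1 is the affine case of Bauer's principle, with the familiar lexicographic proof. Lemma 3.2 is the Bhattacharyya bound for two codewords [13, Section 5.3], a case of Chernoff's bound [14], applied to two classifiers. Our contribution is to use this one estimate in place of both probabilistic arguments of [1].

For infinite classes, Zhang et al. [15, Section 7] observe that Rademacher complexity is not convex in mixture weights, and introduce a complexity that samples from several components. Our counterexample exploits the same obstruction, and our correction is in the same spirit.

## 3 Credal Learning

### 3.1 Extreme Elements

Only one property of credal sets is needed.

**Lemma 3.1.** *Let $f$ be bounded and measurable. Suppose that either*

*(a) every member of $\mathcal P$ is a mixture of extreme elements, or*

*(b) $\mathcal P$ is compact in a Hausdorff locally convex topology in which $Q\mapsto\mathbb E_Qf$ is upper semicontinuous.*

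*Then $\mathbb E_Pf\le\sup_{Q\in\mathrm{ex}\,\mathcal P}\mathbb E_Qf$ for every $P\in\mathcal P$.*

We assume (a) or (b) for each $f$ to which we apply the lemma. For finite classes, $f$ is always a loss or a difference of two losses. The assumption is implicit in [1], which asserts (a) in its Section 4.3 and needs the hypotheses in (b) to invoke Bauer's principle. Finitely generated sets, contamination classes and sets compact under setwise convergence qualify for every $f$.

Some such assumption is necessary (Appendix B.1). Without it, our bounds still hold with $\mathcal P$ in place of $\mathrm{ex}\,\mathcal P$, and then Lemma 3.1 is not used at all.

### 3.2 Bad Hypotheses

For finite $\mathcal H$ and $\epsilon\ge0$, put
$$B(\epsilon)\doteq\Big\{h:\sup_{Q\in\mathrm{ex}\,\mathcal P}L_Q(h)>\epsilon\Big\},\qquad
C(\epsilon)\doteq\Big\{h:\sup_{Q\in\mathrm{ex}\,\mathcal P}\big[L_Q(h)-\min_{g\in\mathcal H}L_Q(g)\big]>\epsilon\Big\}.$$
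The first set is the union $\bigcup_{P^{\rm ex}}B_{P^{\rm ex}}$ of [1], and it contains the second. For $\delta\in(0,1)$, define
$$\epsilon^\star(\delta)\doteq\min\{\epsilon\ge0:|B(\epsilon)|e^{-n\epsilon}\le\delta\},\qquad
\epsilon^{\star\star}(\delta)\doteq\min\{\epsilon\ge0:|C(\epsilon)|e^{-n\epsilon^2/2}\le\delta\}.$$
The minima exist because both counts are right-continuous and vanish at $\epsilon=1$. Given $n$ and $\mathcal H$, they depend only on $\delta$ and $\mathrm{ex}\,\mathcal P$.

In [1], the realizable constant is specified by the equation
$$\epsilon=\frac{\log|B(\epsilon)|+\log(1/\delta)}{n}.\tag{1}$$
Since $|B(\epsilon)|e^{-n\epsilon}$ decreases strictly while it is positive, any solution of (1) equals our $\epsilon^\star(\delta)$. The minimum also covers cases in which (1) has no solution.

**Numerical example.** Let $n=100$ and $\delta=0.05$. Suppose ten hypotheses have worst-case risk $0.5$ and ninety have worst-case risk $0.06$. At $\epsilon=0.06$, the product $|B(\epsilon)|e^{-n\epsilon}$ jumps from about $0.248$ to about $0.025$. Thus (1) has no solution, while $\epsilon^\star(\delta)=0.06$. The classical bound is about $0.076$.

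### 3.3 Comparing Two Hypotheses

For $h\in\mathcal H$, let
$$a\doteq P[h\text{ errs and }h^\star\text{ does not}],\qquad b\doteq P[h^\star\text{ errs and }h\text{ does not}].$$
Then $a-b=L_P(h)-L_P(h^\star)\ge0$. Put $d(h)\doteq(\sqrt a-\sqrt b)^2$.

**Lemma 3.2.** *For every $h\in\mathcal H$, we have $\mathbb P[\hat h=h]\le(1-d(h))^n\le e^{-nd(h)}$.*

## 4 Generalization Bounds under Credal Uncertainty

In this section, the sample is i.i.d. from an arbitrary $P\in\mathcal P$, and $\delta\in(0,1)$.

### 4.1 Realizability and Finite Hypotheses Space

**Theorem 4.1** ([1, Theorem 4.1]). *If $\mathcal H$ is finite and $L_P(h^\star)=0$, then*
$$\mathbb P\big[L_P(\hat h)\le\epsilon^\star(\delta)\big]\ge1-\delta.$$

This is the case $b=0$ of Lemma 3.2, summed over bad hypotheses. Since $|B(\epsilon)|\le|\mathcal H|$, we have $\epsilon^\star(\delta)\le\log(|\mathcal H|/\delta)/n$. If $\mathcal P$ has total variation diameter $\eta$, then $L_Q(\hat h)\le L_P(\hat h)+\eta$ for all $Q\in\mathcal P$. These two remarks recover [1, Corollaries 4.2 and 4.3].

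### 4.2 No Realizability and Finite Hypotheses Space

**Theorem 4.2** ([1, Theorem 4.5]). *If $\mathcal H$ is finite, then*
$$\mathbb P\big[L_P(\hat h)-L_P(h^\star)\le\epsilon^{\star\star}(\delta)\big]\ge1-\delta.$$

The same two remarks recover [1, Corollaries 4.6 and 4.7]. In particular, $\epsilon^{\star\star}(\delta)\le\sqrt{2\log(|\mathcal H|/\delta)/n}$, with $1/\delta$ where [1] has $2/\delta$.

The statement in [1] calls for a constant determined by $\delta$ and $\mathrm{ex}\,\mathcal P$, and ours is one. The formula in its proof instead counts a set that depends on the sample. That formula is not a valid bound in general (Appendix B.2), which is why we use $C(\epsilon)$.

Lemma 3.2 also removes realizability from Theorem 4.1 while keeping its constant.

**Corollary 4.3.** *If $\mathcal H$ is finite, then*
$$\mathbb P\Big[\sqrt{L_P(\hat h)}\le\sqrt{L_P(h^\star)}+\sqrt{\epsilon^\star(\delta)}\Big]\ge1-\delta.$$

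### 4.3 No Realizability and Infinite Hypotheses Space

Here we assume, as usual, that the minimizers exist and that suprema over $\mathcal H$ are measurable. With independent uniform signs $\sigma_i$, let
$$F(z_1,\dots,z_n)\doteq\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_il(z_i,h),\qquad R_{n,Q}\doteq\mathbb E_{Q^{\otimes n}}F.$$
The classical bound [2, Theorem 9] says that, with probability at least $1-\delta$,
$$L_P(\hat h)-L_P(h^\star)\le4R_{n,P}+\sqrt{2\log(2/\delta)/n}.\tag{2}$$
Theorem 4.9 of [1] asserts (2) with $\sup_{Q\in\mathrm{ex}\,\mathcal P}R_{n,Q}$ in place of $R_{n,P}$.

**Proposition 4.4.** *That assertion is false, even for a finitely generated credal set. For $n=100$ and $\delta=0.05$, there is an example in which every ERM violates it with probability at least $1-(3/4)^{100}$.*

The remedy is to let each observation have its own extreme element.

**Proposition 4.5.** *Bound (2) holds with probability at least $1-\delta$ when $R_{n,P}$ is replaced by*
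$$\widetilde R_n\doteq\sup_{Q_1,\dots,Q_n\in\mathrm{ex}\,\mathcal P}\mathbb E_{Q_1\otimes\cdots\otimes Q_n}F.$$

For $\mathcal P=\{P\}$, this is exactly (2).

## 5 Conclusions

Both finite-class theorems of credal learning theory follow from one estimate on the probability that the ERM selects a given hypothesis. The credal set enters only in counting the terms of the resulting sum.

**Limitations.** (i) Under realizability our argument reduces to the Occam count, and we do not claim to shorten that count. The simplification is that the same lines prove the second theorem, so the separate concentration argument disappears. (ii) Proposition 4.5 rests on the classical bound (2); it is a correction and not a simplification. (iii) We do not treat the distribution drift corollaries of [1].

**Future work.** It would be useful to know for which credal sets $\widetilde R_n$ is comparable to $\sup_{Q\in\mathrm{ex}\,\mathcal P}R_{n,Q}$.

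## A Proofs

The first three proofs make up the whole argument for Theorems 4.1 and 4.2.

**Proof of Lemma 3.1.** Case (a) holds because an average is at most a supremum.

In case (b), well-order the continuous linear functionals and put $Q\mapsto\mathbb E_Qf$ in front of them. Starting from $\mathcal P$, keep at each stage only the maximizers of the current function, and intersect at limit stages. These sets are nested, nonempty and compact, so some $Q$ survives every stage. In particular, $\mathbb E_Qf\ge\mathbb E_Pf$. If $Q$ were the midpoint of two distinct members of $\mathcal P$, both would survive until the first function that separates them, and there one of them would beat $Q$. Hence $Q$ is extreme. ∎

**Proof of Lemma 3.2.** Mark a sample point $+$ if only $h$ errs on it, $-$ if only $h^\star$ errs, and $0$ otherwise. The marks are independent, with probabilities $a$, $b$ and $c\doteq1-a-b$.

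If $\hat h=h$, the word of marks has $i$ pluses and $j$ minuses with $i\le j$. Since $b\le\sqrt{ab}$, such a word has probability
$$a^ib^jc^{n-i-j}=(ab)^i\,b^{j-i}\,c^{n-i-j}\le(\sqrt{ab})^{i+j}c^{n-i-j},$$
where $0^0=1$. Summing the right side over all $3^n$ words gives
$$(2\sqrt{ab}+c)^n=(1-d(h))^n\le e^{-nd(h)}.\qquad∎$$

**Proof of Theorems 4.1 and 4.2.** Let $S\doteq\{h:L_P(h)-L_P(h^\star)>\epsilon\}$. By Lemma 3.2,
$$\mathbb P[\hat h\in S]\le\sum_{h\in S}e^{-nd(h)}.\tag{3}$$

Under realizability $b=0$, so $d(h)=a>\epsilon$ on $S$. Lemma 3.1 with $f=l(\cdot,h)$ gives $S\subseteq B(\epsilon)$. The sum in (3) is therefore at most $|B(\epsilon)|e^{-n\epsilon}$, which is at most $\delta$ at $\epsilon=\epsilon^\star(\delta)$.

In general $(\sqrt a+\sqrt b)^2\le2(a+b)\le2$, so $d(h)\ge(a-b)^2/2>\epsilon^2/2$ on $S$. Lemma 3.1 with $f=l(\cdot,h)-l(\cdot,h^\star)$ gives $S\subseteq C(\epsilon)$. The sum is therefore at most $|C(\epsilon)|e^{-n\epsilon^2/2}$, which is at most $\delta$ at $\epsilon=\epsilon^{\star\star}(\delta)$. ∎

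**Proof of Corollary 4.3.** Let $\epsilon=\epsilon^\star(\delta)$, and suppose $\sqrt{L_P(h)}-\sqrt{L_P(h^\star)}>\sqrt\epsilon$. Then $L_P(h)>\epsilon$, so $h\in B(\epsilon)$ by Lemma 3.1. Let $s$ be the probability that both $h$ and $h^\star$ err. By concavity of the square root,
$$\sqrt a-\sqrt b\ge\sqrt{a+s}-\sqrt{b+s}=\sqrt{L_P(h)}-\sqrt{L_P(h^\star)}>\sqrt\epsilon.$$
Summing Lemma 3.2 over all such $h$ gives at most $|B(\epsilon)|e^{-n\epsilon}\le\delta$. ∎

**Proof of Proposition 4.4.** Take $\mathcal X=\{1,\dots,400\}$ and $\mathcal Y=\{0,1\}$. Let $\mathcal P$ consist of all distributions with $y=0$ almost surely, and let $P$ be the uniform one. Let $\mathcal H$ consist of the indicator $h^\star$ of $\{1,\dots,100\}$, of risk $1/4$, and the indicators of all $300$-element sets, of risk $3/4$.

An extreme element $Q$ is a point mass, so under $Q$ the loss $l(z_i,h)\in\{0,1\}$ does not depend on $i$. Writing $\bar\sigma=\frac1n\sum_i\sigma_i$, we get
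$$R_{n,Q}\le\mathbb E\max(\bar\sigma,0)=\tfrac12\mathbb E|\bar\sigma|\le\frac1{2\sqrt n}=0.05.$$
The asserted bound is thus at most $0.2+\sqrt{2\log(40)/100}<0.48$.

The sample misses at least $300$ inputs, so the minimum empirical risk is zero. With probability $1-(3/4)^{100}$, the hypothesis $h^\star$ errs on the sample, and then every ERM has excess risk $1/2$.

For an example with infinite $\mathcal H$, adjoin infinitely many inputs that are null under all of $\mathcal P$, and extend each hypothesis in infinitely many ways. ∎

**Proof of Proposition 4.5.** Fix $\gamma>0$, and consider $\mathbb EF$ under a product measure with $P$ as one of its factors. Integrating out the other coordinates leaves a bounded measurable function. By Lemma 3.1, that factor can be replaced by an extreme element while lowering $\mathbb EF$ by at most $\gamma/n$.

Starting from $P^{\otimes n}$ and treating the coordinates in turn gives $R_{n,P}\le\widetilde R_n+\gamma$. Let $\gamma\to0$ and apply (2). ∎

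## B Two Further Counterexamples

In both examples, $\mathcal Y=\{0,1\}$ and $y=0$ almost surely. Neither is used in Appendix A.

### B.1 Closedness Alone Does Not Justify Equation (1)

Let $\mathcal X=[0,1]\cup\{2\}$. Let $\mathcal P$ consist of the distributions absolutely continuous with respect to Lebesgue measure plus a unit mass at $2$. This set is convex and closed in total variation. Its only extreme element is the point mass at $2$, since any other member splits by conditioning on an event of probability strictly between $0$ and $1$.

Take $n=100$ and $\delta=0.05$, and partition $[0,1]$ into $200$ equal intervals. Let $\mathcal H$ consist of the zero function, the indicator of $\{2\}$, and the indicators of all unions of $100$ intervals. Realizability holds, and $|B(\epsilon)|=1$ for $\epsilon<1$, so (1) has the solution $(\log20)/100<0.03$. Yet under the uniform distribution on $[0,1]$, every sample admits an ERM of risk $1/2$.

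### B.2 The Sample-Dependent Formula Fails

For $\mathcal P=\{P\}$, the proof of [1, Theorem 4.5] arrives at
$$\epsilon=\sqrt{\frac{2(\log|B'(\epsilon)|+\log(2/\delta))}{n}},\qquad B'(\epsilon)\doteq\{h:|\hat L(h)-L_P(h)|>\epsilon/2\}.\tag{4}$$
For each sample, (4) has at most one solution, by monotonicity. We construct a problem in which, with probability greater than $\delta$, a solution exists and the excess risk of every ERM exceeds it.

**Construction.** Let $t>10$ and $\delta=2e^{-t^2/2}$. With $\Psi$ the standard normal upper tail, set
$$p=\Psi\Big(\frac{1.3t+4}{\sqrt3}\Big),\qquad q=2\Psi\Big(\frac{1.1t-1}{\sqrt3}\Big),\qquad M=\Big\lfloor\frac1{2q}\Big\rfloor.$$
Let $\mathcal X=\{0,1\}^{M+1}$, with hypotheses $h_j(x)=x^{(j)}$ for $j=0,\dots,M$. The bit $x^{(0)}$ is fair. Given it, the other bits are independent with mean $\frac34-\frac12x^{(0)}+(t+1)/\sqrt n$, for $n$ large. Thus $h^\star=h_0$, and every other hypothesis has excess risk $(t+1)/\sqrt n$.

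**The failure event.** Put $Z_j=2\sqrt n\,(L_P(h_j)-\hat L(h_j))$. Let $E$ be the event that

- $0.9t<-Z_0<0.9t+1$, and
- for some $j\ge1$, we have $Z_j>1.1t+2$ and $|Z_k|<t$ for all other $k\ge1$.

On $E$, we have $B'(t/\sqrt n)=\{h_j\}$, so $\epsilon=t/\sqrt n$ solves (4). Moreover,
$$2\sqrt n\,(\hat L(h_j)-\hat L(h_0))=2(t+1)-Z_j+Z_0<0.$$
Hence $h_0$ is not an ERM, and the excess risk is $(t+1)/\sqrt n>\epsilon$.

**Its probability.** Fix $t$ and let $n\to\infty$. The variances of the $Z_j$ tend to $1$. For distinct $j,k\ge1$, we have $\mathrm{Cov}(Z_0,Z_j)=-1/2$ and $\mathrm{Cov}(Z_j,Z_k)=1/4$. By the central limit theorem for bounded triangular arrays, the joint limit law is that of
$$Z_0=-U,\qquad Z_j=(U+\sqrt3\,V_j)/2,$$
with $U,V_1,\dots,V_M$ independent standard normals.

Given $U\in(0.9t,0.9t+1)$, the variables $Z_1,\dots,Z_M$ are independent. Each exceeds $1.1t+2$ with probability at least $p$, and lies outside $(-t,t)$ with probability at most $q$. The conditional probability of $E$ is therefore at least $Mp(1-q)^{M-1}\ge p/(8q)$. By the standard normal tail estimates, the limit law gives $E$ probability at least
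$$\exp\Big(-\Big[\frac{0.9^2}{2}+\frac{1.3^2-1.1^2}{6}\Big]t^2-O(t)\Big)=e^{-0.485t^2-O(t)}.$$
Choose $t$ large enough that this exceeds $\delta=2e^{-0.5t^2}$. Since $E$ is defined by an open set, the portmanteau theorem gives $\mathbb P[E]>\delta$ for all large $n$. ∎
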